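# WHY DIFFUSION SAMPLING CAN IGNORE TEXTURE: A SQUARE-ROOT LAW IN THE INFORMATION OF THE LATENT CODE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Information-theoretic bounds for diffusion sampling charge for everything in the data that is visible at the target resolution. When every pixel carries fine texture, this information is proportional to the number of pixels $d$, and so is the intrinsic dimension. The best general samplers then use about $\sqrt d$ score evaluations. We show that log-concave texture is almost free. Suppose the data are log-concave given a latent code. The conditional laws may be full-dimensional and may change arbitrarily with the code. Let $J$ be the Rényi information between the code and the data at the terminal resolution, which is at most the logarithm of the number of codes. We give a sampler that reaches total-variation error $\varepsilon$ with $\sqrt{J+1}$ expected evaluations of a polynomially accurate score, up to a factor subpolynomial in $d$, $J$, $1/\varepsilon$ and the signal-to-noise ratio. It is never told the code, and the square root is optimal. The implication: *in the worst case, sampling the pixels costs essentially as much as sampling the code alone.*

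## 1 INTRODUCTION

Aghapour & Bayraktar (2026) bound the discretization error of a diffusion sampler by $I_\Gamma$, the mutual information between the data and their Gaussian observation at the terminal signal-to-noise ratio $\Gamma$. They conclude that diffusion on pixels pays only for a latent code.

That conclusion requires stopping when the noise variance *per pixel* reaches the *total* reconstruction error of the code. At a fixed resolution, every direction of the residual that stands above the noise adds to $I_\Gamma$. Their own experiment shows the effect. With eight codes and a small Gaussian residual in each remaining coordinate, $I_\Gamma=919$ in dimension 1024, and the total variation is $0.51$. The analysis is not to blame, since DDPM needs $\sqrt d$ steps even for a Gaussian (Jiao et al., 2025).

We ask whether another sampler can pay for the code and not for the residual. Some assumption on the residual is necessary, since the code could be constant. Ours is the following.

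**Assumption 1.** The data $V\in\mathbb R^d$ are jointly distributed with a code $Z$ in a standard Borel space. Every conditional law $\mathcal L(V\mid Z=z)$ is log-concave, possibly degenerate, with second moment at most $R$.

We call the conditional laws *textures*. Examples are Gaussians with any covariance, independent Laplace or logistic pixel noise, uniform laws on convex sets, and point masses.

Let $X_t=V+W_t$ with $W$ a Brownian motion, and stop at $\delta=1/\Gamma$. Write $p(t,\cdot)$ for the density of $X_t$ and $p_z(t,\cdot)$ for its density given $Z=z$. Our complexity measure is the Rényi information of order $3/2$ between the code and the terminal observation,
$$J_\Gamma:=2\log\mathbb E\Big[\big(p_Z(\delta,X_\delta)/p(\delta,X_\delta)\big)^{1/2}\Big].$$

**Main message.** The chain rule gives $I_\Gamma=I(Z;X_\delta)+I(V;X_\delta\mid Z)$. The second term can be of order $d$, but a sampler need not pay for it. The first term, in its Rényi form, is paid only through its square root. Our contributions are as follows.

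- **Total variation (Theorem 1), the main result.** Let $N$ bound $d$, $J_\Gamma+1$, $\Gamma R$ and $1/\varepsilon$. Then $\sqrt{J_\Gamma+1}\,N^{o(1)}$ expected score queries give error $\varepsilon$. No separation, common covariance, condition number or lower bound on the weights is assumed.
- **Regularity of the flow (Proposition 1).** Trajectories of the probability flow are nearly polynomial on a local time scale. This scale depends only on the posterior of the code, and it can be measured from the unconditional score.
- **Optimality (Corollary 1).** By the lower bound of Xun & Price (2026), the square root is needed even when all textures are point masses.
- **Consequences (Section 6).** The bound applies to tokenizers, to Gaussian mixtures with arbitrary covariances, and to arbitrary bounded data.

## 2 RELATED WORK

Reeves & Pfister (2025), Aghapour & Bayraktar (2026) and Wainwright (2026) bound discretization errors through mutual information or rate–distortion. Li et al. (2026) obtain dimension-free bounds for isotropic Gaussian mixtures. For discrete data, Chen & Wang (2026) obtain a cost linear in the dual total correlation.

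Among faster samplers, Gatmiry et al. (2026) approximate the probability flow by low-degree polynomials, at a cost governed by the radius of the support. We follow them in using polynomial approximation. Chen et al. (2026) pay for the intrinsic dimension or for the Frobenius norm of the score Jacobian. Jiao & Li (2024) reach $d^{1/3}$ for Lipschitz scores. On the class of Assumption 1, every earlier bound that we know of is polynomial in $d$.

Closest to our work are two recent papers (arXiv:2612.31494; arXiv:2612.27482). They attain $\widetilde O(\sqrt d)$ queries for general data, matching Xun & Price (2026). The first uses adaptive steps and allows an intrinsic dimension in place of $d$. They lose only logarithmic factors and tolerate larger score errors than we do. Our gain is that the dimension of the texture leaves the leading term. With a different oracle, the gradient of the potential, OpenAI (2026) samples one well-conditioned log-concave law in $d^{o(1)}$ queries. Our subject is the mixture, and we claim no novelty for the single-component estimates of Section B.

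The change of variables in Lemma 3 adapts Lemma 2 of Aghapour & Bayraktar (2026). Multistep solvers for diffusion models appear in Zhang & Chen (2023), and Chen et al. (2023) add noise between ODE steps to obtain total-variation bounds. We bound tensor networks by orienting their edges, as Mingo & Speicher (2012) do, and we borrow the notation $\prec$ from Erdős et al. (2013).

## 3 THE SAMPLER AND THE POSTERIOR OF THE CODE

Let $s=\nabla\log p$, and let $|\cdot|$ denote the Euclidean or Frobenius norm. The sampler is given $\alpha\in(0,1]$, a number $\Lambda\ge J_\Gamma+1$, an integer $N\ge\max\{d,\Lambda,\Gamma R\}$, and an estimate $\hat s$ with
$$t\,\mathbb E|\hat s(t,X_t)-s(t,X_t)|^2\le N^{-C_0}\qquad(t\ge\delta).\tag{1}$$
Put $r=N^{-\alpha/10}$ and $\zeta=N^{-A}$. Here $A$ is a large absolute constant and $C_0=5A$. The integers $k_0$ and $n$ below depend only on $\alpha$.

**Stages.** Start from $\mathcal N(0,TI_d)$, where $T=2^L\delta$ and $L=\lceil\log_2(N/\zeta^2)\rceil$. Each of $L$ stages halves the noise variance. After rescaling, a stage runs from $t=2$ to $t=1$, and the textures have second moment at most $N$. We use this normalization from now on. The sampler follows the probability flow $\dot y=-\frac12s(t,y)$, which preserves the marginals $p(t,\cdot)$ (Song et al., 2021).

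**Blocks.** At the start of a stage, draw standard Gaussian vectors $\xi_1,\dots,\xi_m$ with $m=\lceil\log^2N\rceil$, and draw $U$ uniformly from $[0,1]$. Fix weights $c_l$ with $\sum_{l=0}^{k_0-1}c_lP(l/k_0)=P'(0)$ for all polynomials of degree less than $k_0$, and put $\sigma_l=lr/k_0$. From the current state $(t,x)$, repeat the following block until $t=1$.

1. *Probe.* Compute
$$\widehat S=\frac{\sqrt\Lambda}{r^2}+\max_{i\le m}\Big|\frac{\hat s(t,x+\zeta\xi_i)-\hat s(t,x)}{\zeta}-\frac1r\sum_{l}c_l\,\hat s(t+\sigma_l^2,x+\sigma_l\xi_i)\Big|,\tag{2}$$
$$h=\min\big\{t-1,\;N^{-3}\lceil N^3r^4/\widehat S+U\rceil\big\}.\tag{3}$$
2. *Integrate.* Let $q=(1+r)^{1/(n+1)}$, $M=n+\lceil2\log(1/\zeta)/\log q\rceil$ and $u_i=hq^{i-M}$. Set $\hat y_0=\dots=\hat y_n=x$. Let $v_i$ be the average of the two values $\hat s(t-u_i,\hat y_i\pm\zeta\xi_i')$, with $\xi_i'$ a fresh standard Gaussian. For $n\le i<M$, set
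$$\hat y_{i+1}=\hat y_i+\tfrac12\int_{u_i}^{u_{i+1}}\Pi_i(u)\,du,$$
where the polynomial $\Pi_i$ of degree at most $n$ interpolates $(u_l,v_l)$ for $i-n\le l\le i$.
3. *Perturb.* Move to $(t-h,\hat y_M+\zeta\xi)$, with a fresh standard Gaussian $\xi$.

Blocks start at multiples of $N^{-3}$, which we call *grid times*.

**The posterior of the code.** Write
$$s_z=\nabla\log p_z,\quad K_z=\nabla s_z,\quad K=\nabla s,\quad \ell_z=\log(p_z/p),\quad b_z=\nabla\ell_z=s_z-s.$$
The posterior of $Z$ given $X_t=x$ has density $e^{\ell_z}$ with respect to the prior. Denote its expectation by $\mathbb E_x$. Then
$$s=\mathbb E_xs_Z,\qquad K=\bar K+B,\qquad\text{where }\ \bar K=\mathbb E_xK_Z,\quad B=\mathbb E_x\,b_Zb_Z^\top .$$
Let $\mathsf D=\partial_t-\frac12s\cdot\nabla$ and $\mathsf D_z=\partial_t-\frac12s_z\cdot\nabla$ be the derivatives along the flows of the data and of texture $z$. Put $a_z=\mathsf D_zs_z$ and $\bar a=\mathbb E_xa_Z$. The local rate at which the code is being decided is
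$$S(t,x):=\big(\Lambda+|B(t,x)|^2\big)^{1/2}.$$

## 4 SAMPLING GUARANTEES FROM THE INFORMATION IN THE CODE

Write $Y\prec Y'$ if $\mathbb P(|Y|>N^aY')\le C_{a,c}N^{-c}$ for all $a,c>0$, uniformly over the data laws and times considered. In the next three lemmas, $t\in[1,3]$ and fields are evaluated at $(t,X_t)$.

**Lemma 1 (Texture is smooth).** *Condition on $Z=z$, and let $\xi$ be an independent standard Gaussian. For $j\ge0$, $k\ge1$ and $\sigma\in[0,1]$,*
$$\mathbb E|\mathsf D_z^k\nabla^j\log p_z|^2\le C_{j,k}N^3,\qquad \mathbb E\big|\partial_\sigma^k\,s_z(t+\sigma^2,X_t+\sigma\xi)\big|^2\le C_kN^3 .$$

The exponent of $N$ does not grow with $k$. Texture is therefore nearly polynomial on time intervals of length $N^{-a}$, for any $a>0$.

**Lemma 2 (Competing codes have similar textures).** $|b_Z|+|K_Z-\bar K|+|a_Z-\bar a|\prec\sqrt\Lambda$.

**Lemma 3 (No code gains weight quickly).** *We have $(-\mathsf D\ell_Z)_+\prec S$ and $S\prec\Lambda$. Moreover, $\int_1^2\mathbb ES^2\,dt\le C_aN^a\Lambda$ for every $a>0$.*

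**Proposition 1 (Polynomial trajectories).** *Let $y$ be a trajectory of the probability flow with $y(t)\sim p(t,\cdot)$, and fix $t_0\in(1,2]$. For suitable $n=n(\alpha)$ and $N\ge N_0(\alpha)$, the following holds with probability at least $1-\zeta$. For every*
$$0<h\le h_*:=\min\{t_0-1,\;r^3/S(t_0,y(t_0))\},$$
*the function $u\mapsto s(t_0-u,y(t_0-u))$ is within $\zeta^2$ of a polynomial of degree at most $n$ on $[(1-r)h,h]$.*

**Theorem 1 (Total-variation guarantee).** *Let Assumption 1 and (1) hold, and let $N\ge N_0(\alpha)$. The output law $\widehat P_\delta$ of the sampler satisfies*
$$\mathrm{TV}\big(\mathcal L(X_\delta),\widehat P_\delta\big)\le\frac1N,\qquad \mathb{E}[\text{number of score queries}]\le\sqrt\Lambda\,N^\alpha .$$

*Proof idea.* Textures are large but smooth, while the weights of the codes are rough but of limited effect. If the trajectory is close to a polynomial, so are the log-weights. Lemma 3 prevents weights from spiking, so most weights are close to polynomials too. Feeding them back into the flow improves the approximation by a factor $hS$, and iteration gives Proposition 1.

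The probe (2) subtracts a macroscopic slope of the score from an infinitesimal one. The smooth texture cancels, and $B\xi$ remains. The sampler can therefore take steps of length about $1/S$, and their number is about $\int S\,dt\approx\sqrt\Lambda$. A one-sided density comparison converts local accuracy into total variation.

## 5 THE CODE INFORMATION AT THE TERMINAL RESOLUTION

**Proposition 2.**

*(a) If $Z$ is discrete with probabilities $\pi_z$, then $J_\Gamma\le2\log\sum_z\sqrt{\pi_z}$. This is at most the logarithm of the number of codes.*

*(b) Let $V=g(Z)+Y$ with $Y$ independent of $Z$. If $\mathcal N$ balls of radius $\sqrt\delta$ cover the range of $g$, then $J_\Gamma\le\log\mathcal N+3$.*

**Table 1:** Query counts from Theorem 1, omitting the factor $N^\alpha$. In the first four rows, $I_\Gamma$ and the intrinsic dimension can be of order $d$ however small the entry is.

| Structure of the data | Queries |
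|---|---|
| One log-concave law | $1$ |
| Mixture of $k$ Gaussians with arbitrary covariances | $\sqrt{1+\log k}$ |
| Log-concave given $m$ tokens from a codebook of size $k$ | $\sqrt{1+m\log k}$ |
| Decoder output plus independent log-concave noise | $\sqrt{4+\log\mathcal N}$ |
| Arbitrary bounded data, with $Z=V$ | $\sqrt{4+\log\mathcal N}$ |

## 6 CONSEQUENCES

**Corollary 1 (The square root is optimal).** *Let $C\log N\le\Lambda\le d\le N$, with $N$ large. Suppose a sampler has total-variation error at most $1/10$ on every input satisfying the hypotheses of Theorem 1. Then on some such input it makes at least $c\sqrt{\Lambda/\log N}$ expected queries. This holds already for point-mass textures.*

**Pixel space versus latent space.** The hard inputs of Corollary 1 are bare codes, embedded in $O(\Lambda)$ dimensions. Attaching arbitrary log-concave detail to each code raises the worst-case cost by only a factor $N^{o(1)}$. This compares an upper bound with a lower bound, at a fixed pixel resolution. The sampler needs only the number $\Lambda$, so it benefits from any code that satisfies Assumption 1, whether or not an encoder for it is known.

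**Gaussian mixtures.** The second row of Table 1 allows the covariances to differ in scale, rank and orientation. It includes the per-pixel experiment of Aghapour & Bayraktar (2026), where $J_\Gamma\le\log8$ in every dimension.

**Arbitrary data.** The last row recovers the known square-root dependence on intrinsic dimension, up to a subpolynomial factor.

## 7 LIMITATIONS AND CONCLUSION

The overhead $N^{o(1)}$ is not shown to be polylogarithmic, and $N_0(\alpha)$ is large. The theorem concerns complexity and does not give a practical solver. It requires polynomially accurate scores and an upper bound on $J_\Gamma$. We do not prove the same bound with the smaller Shannon information $I(Z;X_\delta)$. Whether images are log-concave given a short code is a modelling question.

Within this model, the worst-case cost of diffusion sampling is the square root of the information in the code, up to subpolynomial factors.

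## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It has not been independently refereed.

## A PRELIMINARIES

Throughout, $N\ge N_0(\alpha)$. In $N^C$, the exponent is an absolute constant, independent of $\alpha$ and $A$, which may change from line to line. Constants in $O(\cdot)$ may depend on $\alpha$, $A$ and fixed orders of differentiation.

An event has *overwhelming probability* if it fails with probability $O(N^{-c})$ for every $c$. Suppose $Y\prec\lambda$ for a deterministic $\lambda\ge1$, and $\mathbb EY^2\le N^C$. Then the Cauchy–Schwarz and Markov inequalities show that every conditional expectation of $|Y|$ is $\prec\lambda$.

For a tensor $T$ of order at least two, a *flattening* is the matrix obtained by splitting its indices into nonempty sets of inputs and outputs. Let $\|T\|_*$ be the largest operator norm of a flattening. Then $|T|\le\sqrt d\,\|T\|_*$.

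**Lemma 4 (Cumulants).** *For $t\in[1,4]$ and all $x$ and $z$, we have $-I\preceq K_z\preceq0$, and $\|\nabla^j\log p_z\|_*\le C_j$ for $j\ge2$.*

*Proof.* Let $\psi$ be the cumulant generating function of $V$ given $(Z,X_t)=(z,x)$, with cumulant tensors $\kappa_j$. Then $\nabla^j\log p_z=t^{-j}\kappa_j-\mathbf 1_{j=2}I/t$. This conditional law is $1/t$-strongly log-concave on its affine hull, so its Poincaré constant is at most $t$. This gives the first claim.

Define symmetric tensors $A_i(v)$ by $e^{\theta\cdot v-\psi(\theta)}=\sum_i\langle\theta^{\otimes i},A_i(v)\rangle/i!$. They are centred for $i\ge1$. For symmetric $T$ with slices $T_l$, we have $\partial_l\langle T,A_i\rangle=i\langle T_l,A_{i-1}\rangle$. The Poincaré inequality and induction give
$$\mathbb E\langle T,A_i\rangle^2\le(i!)^2t^i|T|^2 .$$
Hence $\mathbb E[A_i\otimes A_{i'}]$ has bounded operator norm between its two groups of indices.

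The generating function of these tensors is $\exp\{\psi(\theta+\theta')-\psi(\theta)-\psi(\theta')\}$. Take its logarithm and extract bidegree $(i,i')$, with $i,i'\ge1$. This expresses the $(i,i')$ flattening of $\kappa_{i+i'}$ as a finite combination of tensor products of bounded matrices, symmetrized on each side. □

**Lemma 5 (Crude bounds).** *For $t\in[1,4]$:*

*(a) $|s_z(t,x)|\le|x|+4\sqrt N$. On $|x|\le3N$, the space-time derivatives of $\log p_z$ and $\log p$ of orders $1$ to $6$ are at most $N^C$.*

*(b) $|X_t|\prec\sqrt N$. With overwhelming probability, the trajectory $y$ satisfies $|y|\le N$ on $[1,2]$.*

*(c) The flow from time $t$ to a time $t'>t$ is a $\sqrt{t'/t}$-Lipschitz diffeomorphism.*

*Proof.* (a) The field $s_z$ is 1-Lipschitz. Given $Z=z$, we have $\mathbb E|s_z|^2\le d$ and $\mathbb E|X_t|^2\le5N$, which gives the first bound. For the derivatives of $\log p_z$, use Lemma 4 and
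$$\partial_t\log p_z=\tfrac12(\operatorname{tr}K_z+|s_z|^2).\tag{4}$$
Derivatives of $\log p$ are polynomials in posterior moments of these derivatives.

(b) Borell's lemma gives exponential tails for $|V|/\sqrt N$ under each texture. Apply Grönwall's inequality with (a).

(c) The velocity is smooth and has linear growth. Since $K\succeq-I/t$, its Jacobian is at most $I/(2t)$. □

## B PROOF OF LEMMA 1

Fix $z$ and drop it from the notation. Write $K_j=\nabla^j\log p$. Let $T\cdot T'$ denote a contraction of one index of $T$ with one index of $T'$. Define $\mathsf dT=\operatorname{div}T+s\cdot T$, acting on one chosen index.

*Step 1: a closed class of fields.* Let $\mathcal T$ be generated from the $K_j$, $j\ge2$, by linear combinations, index permutations, single contractions, and $\mathsf d$ applied to tensors of order at least three. Direct differentiation, using (4), gives
$$\begin{aligned}\mathsf Ds&=\tfrac12\mathsf dK_2, & \nabla\mathsf dT&=\mathsf d\nabla T+K_2\cdot T,\\ \mathsf D\nabla T&=\nabla\mathsf DT+\tfrac12K_2\cdot\nabla T,\qquad & \mathsf D\mathsf dT&=\mathsf d\big(\mathsf DT+\tfrac12K_2\cdot T\big).\end{aligned}\tag{5}$$
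In particular $\mathsf DK_2=\frac12\mathsf dK_3+K_2\cdot K_2$. By induction, $\mathcal T$ is closed under $\nabla$ and $\mathsf D$.

Let $\mathcal V$ be the span of $s$ and the vector fields $\mathsf dT$, for $T\in\mathcal T$ of order two. Then $\mathsf D\mathcal V\subseteq\mathcal V$ and $\nabla\mathcal V\subseteq\mathcal T$.

*Step 2: moment bounds.* We claim that for $T\in\mathcal T$ and $j\ge0$, every $L^q$ norm of $\|\nabla^jT(t,X_t)\|_*$, $q<\infty$, is $O(N^a)$ for every $a>0$. Here $t\in[1,4]$. We use induction on the construction of $T$, starting from Lemma 4.

For contractions, $\|T\cdot T'\|_*\le\|T\|_*\|T'\|_*$. Indeed, in any flattening one factor has a free input and the other has a free output. Orient the contracted index from the former to the latter. The matrix is then a composition of two flattenings, each tensored with an identity. Leibniz's rule and Hölder's inequality finish this case.

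For $\mathsf d$, by (5) it suffices to bound $\mathsf dT$ when $T$ has order $j\ge3$ and satisfies the claim. Write $X_t=V+\sqrt tG$ and $Y=G\cdot T-\operatorname{div}_GT$. Since $\mathbb E[G\mid X_t]=-\sqrt t\,s$, we have $\mathsf dT=-t^{-1/2}\mathbb E[Y\mid X_t]$. By Jensen's inequality, it suffices to bound each flattening of $Y$.

In $\mathbb E\operatorname{tr}(YY^\top)^q$, remove the explicit factors $G$ by Gaussian integration by parts. Each $G$ pairs with another explicit $G$ or differentiates one of the $2q$ tensors. The terms in which it differentiates its own tensor cancel the divergence terms. What remains is a bounded number of networks. Each is a cycle of $2q$ derivatives of $T$, with extra edges joining *distinct* tensors.

Cut the cycle at one place, and orient every edge from the earlier tensor to the later one. Each tensor then has an input and an output. The network is thus the trace of a composition of flattenings tensored with identities, on a space of dimension at most $d^j$. Its value is at most $d^j$ times the product of the $\|\cdot\|_*$ norms. Taking $2q$-th roots with $q$ large proves the claim.

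*Step 3: the flow.* Every field in $\mathcal T\cup\mathcal V$ now has $L^2$ norm $O(N^{1/2+a})$. For $\mathcal V$, use $|\mathsf dT|\le\sqrt d\,\|\nabla T\|_*+|s|\,\|T\|_*$ and $|s|\le\mathbb E[|G|\mid X_t]$. This proves the first bound for $j\ge1$. For $j=0$, use $\mathsf D^k\log p=\frac12\operatorname{tr}\mathsf D^{k-1}K_2$.

*Step 4: the ray.* Let $\mathsf gY=\xi\cdot Y-\operatorname{div}_\xi Y$ be the Gaussian divergence. For any field $T$ evaluated at $(t+\sigma^2,X_t+\sigma\xi)$,
$$\partial_\sigma T=2\sigma\partial_tT+\xi\cdot\nabla T=2\sigma\,\mathsf DT+\sigma\,\mathsf d\nabla T+\mathsf g\nabla T.$$
The operators $\mathsf g$ and $\partial_\sigma$ commute. So $\partial_\sigma^ks$ is a finite sum of terms $\mathsf g^jT$ with $T\in\mathcal T\cup\mathcal V$, with coefficients polynomial in $\sigma$.

The standard dimension-free bound for the divergence is $\mathbb E|\mathsf g^jY|^2\le C_j\sum_{i\le j}\mathbb E|\nabla^i_\xi Y|^2$ (Nualart, 2006). Since $X_t+\sigma\xi$ has the law of $X_{t+\sigma^2}$, Step 3 gives the second bound. □

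## C PROOFS OF THE INFORMATION LEMMAS

### C.1 PROOF OF LEMMA 2

*Step 1: an integrated bound.* Let $Q=\int_t^{t+1}|b_Z(v,X_v)|^2\,dv$. Given $Z$, the time reversal of $X$ has drift $s_Z$. Itô's formula and (4) give
$$\ell_Z(t,X_t)-\ell_Z(t+1,X_{t+1})=\mathcal M+Q/2,$$
where $\mathcal M$ is the terminal value of a martingale with quadratic variation $Q$. We have
$$\mathbb Ee^{-\mathcal M/2-Q/8}\le1,\qquad\mathbb Ee^{-\ell_Z(t+1,X_{t+1})}=1,\qquad\mathbb Ee^{\ell_Z(t,X_t)/2}\le e^{J_\Gamma/2},$$
the last by data processing. Three applications of Markov's inequality give $\mathbb P(Q>4J_\Gamma+20v)\le3e^{-v}$. Hence $\mathbb E[Q\mid Z,X_t]\prec\Lambda$.

*Step 2: two codes on one ray.* Let $Z'$ be a conditionally independent copy of $Z$ given $X_t$, and put
$$c(\sigma)=(s_Z-s_{Z'})(t+\sigma^2,X_t+\sigma\xi).$$
Since $s_Z-s_{Z'}=b_Z-b_{Z'}$, Step 1 gives $\mathbb E_\xi\int_0^1|c|^2\sigma\,d\sigma\prec\Lambda$. Taylor's formula and the equivalence of norms on polynomials give, for $i\le2<k$ and $0<\rho\le1$,
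$$\rho^{2i}|c^{(i)}(0)|^2\le C_k\Big(\rho^{-2}\int_0^\rho|c|^2\sigma\,d\sigma+\rho^{2k-1}\int_0^\rho|c^{(k)}|^2d\sigma\Big).$$
Take $\rho=N^{-a}$. By Lemma 1, the last term has expectation $O(N^{3-2ak})$. Since $a$ and then $k$ are arbitrary, $\mathbb E_\xi|c^{(i)}(0)|^2\prec\Lambda$ for $i\le2$. Finally, using (4),
$$c(0)=s_Z-s_{Z'},\qquad c'(0)=(K_Z-K_{Z'})\xi,\qquad\mathbb E_\xi c''(0)=4(a_Z-a_{Z'}).$$
Average over $Z'$. □

### C.2 PROOF OF LEMMA 3

Since $|B|\le\mathbb E_x|b_Z|^2$, Lemma 2 gives $S\prec\Lambda$.

*The one-sided bound.* By (4) and its analogue for $p$, we have $2\mathsf D\ell_z=\operatorname{div}b_z+s_z\cdot b_z$. For $0<v\le\frac12$, the map $x\mapsto x-vb_z(x)$ has Jacobian $I+v(K-K_z)\succeq\frac12I$. It is therefore injective, and
$$\mathbb E\Big[\frac{p_Z(t,X_t-vb_Z)}{p_Z(t,X_t)}\det(I-v\nabla b_Z)\Big]\le1.$$
Use $K_z\succeq-I$, and $\log(1+\lambda)\ge\lambda-\lambda^2$ for $\lambda\ge-\frac12$. This gives
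$$\mathbb E\exp\big\{-2v\,\mathsf D\ell_Z-v^2(|b_Z|^2+|\nabla b_Z|^2)\big\}\le1.$$
With overwhelming probability, the exponent is at most $\log^2N$ for every $v=2^{-j}\in[N^{-3},\frac12]$. Since $\nabla b_Z=K_Z-\bar K-B$, Lemma 2 gives $|b_Z|+|\nabla b_Z|\prec S$. Choose $v\in[1/(4S),1/(2S)]$.

*The integral.* The dissipation of Fisher information states that $\frac d{dt}\mathbb E|s|^2=-\mathbb E|K|^2$ (Villani, 2000), and likewise for each texture. Since $\mathbb E\operatorname{tr}B=\mathbb E|s_Z|^2-\mathbb E|s|^2$,
$$\frac d{dt}\mathbb E\operatorname{tr}B=\mathbb E|B|^2+2\,\mathbb E\operatorname{tr}(\bar KB)-\mathbb E|K_Z-\bar K|^2 .$$
Integrate over $[1,2]$, and use $\bar K\succeq-I$. By Lemma 2, both $\mathbb E\operatorname{tr}B$ and $\mathbb E|K_Z-\bar K|^2$ are $O(N^a\Lambda)$. □

## D PROOF OF THE POLYNOMIAL APPROXIMATION

Put $\nu=\zeta^2N^{-C_1}$, with $C_1$ a large absolute constant. Call an error *negligible* if it is $O(N^C\nu)$, with $C$ independent of $C_1$.

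A code $z$ is *good* at time $t$ if, at $(t,y(t))$,
$$|b_z|+|a_z-\bar a|\le\sqrt\Lambda/r\qquad\text{and}\qquad-\mathsf D\ell_z\le S/r.$$
It is *very good* if both inequalities hold with the right sides halved. Let $\beta(t)$ be the posterior mass of the codes that are not very good. Lemmas 2, 3 and 5, with Fubini's theorem and Markov's inequality, show that the event
$$\mathcal E=\Big\{\sup_{[1,2]}|y|\le N,\ \ \int_1^2\beta(t)\,dt\le\nu^4\Big\}$$
has overwhelming probability.

Primes now denote derivatives along $y$ in the direction of decreasing $t$. Since $\mathsf Ds_z=a_z+\frac12K_zb_z$, a good code satisfies
$$|s_z'+\bar a|\le\sqrt\Lambda/r.\tag{6}$$

### D.1 THE RATE GROWS SLOWLY

**Lemma 6.** *On $\mathcal E$, if $1\le t'\le t\le2$ and $t-t'\le r^3/S(t,y(t))$, then $S(t',y(t'))\le2S(t,y(t))$.*

*Proof.* Take four independent posterior samples, and put $c=s_{Z_1}-s_{Z_2}$ and $\tilde c=s_{Z_3}-s_{Z_4}$. Then $B=\frac12\mathbb E_xcc^\top$ and $|B|^2=\frac14\mathbb E_x(c\cdot\tilde c)^2$. The last integrand is nonnegative, so the one-sided bound controls the effect of the changing weights. The effect of the changing vectors is at most $2|B|\,\mathbb E_x[|c||c'|]$. By (6),
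$$(|B|^2)'\le4r^{-1}S|B|^2+8r^{-2}\Lambda|B|+N^C\beta .$$
Hence $(1/S)'\ge-6r^{-2}-N^C\beta$. Integrate, and use $S\le N^C$. □

### D.2 PROOF OF PROPOSITION 1

Work on $\mathcal E$, and use the elapsed time $u=t_0-t$. Let $S_0$, $b_z^0$ and $\mathbb P_0$ be the rate, the vectors $b_z$ and the posterior at $u=0$. Write $\mathbb E_0$ and $\|\cdot\|_2$ for the expectation and the $L^2$ norm under $\mathbb P_0$.

Call a function *almost polynomial* if it is within a negligible error of a polynomial in $u$ whose degree is bounded in terms of $\alpha$ and $A$.

*Step 1: a polynomial model of each texture.* Let $\Phi_z(u)$ solve $\Phi_z'=\frac12s_z(t_0-u,\Phi_z)$, starting from $y(t_0)$. If $Z\sim\mathbb P_0$, then $(Z,\Phi_Z(u))$ has the law of $(Z,X_{t_0-u})$. Fix $j_0$ with $r^{j_0}\le\nu$, and consider $\nabla^j\log p_Z$ along $\Phi_Z$, for $j\le j_0$. By Lemma 1, its Taylor remainder of order $k$ on $u\le\min\{t_0-1,r^3\}$ has expected supremum $O(r^{3(k-1)}N^2)$.

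Take $k$ large and apply Markov's inequality twice. With probability at least $1-\nu$, all these remainders are at most $\nu$, except for a set of codes of $\mathbb P_0$-mass $\nu$. Call the other codes *smooth*.

For a smooth code, $\Phi_z'$ and $\Phi_z$ are almost polynomial. Expand in space around $\Phi_z$, bounding the remainder by Lemma 4. We obtain:

> **(P)** If a polynomial curve $P$ of bounded degree stays within $r$ of $\Phi_z$ on a subinterval of $[0,h_*]$, then $\log p_z$ and $s_z$ along $P$ are almost polynomial there.

*Step 2: weights can fall but cannot spike.* Let $\omega_z(u)=e^{\ell_z(u)-\ell_z(0)}$, with $\ell_z$ evaluated along $y$. The posterior at time $u$ is $\omega_z(u)\mathbb P_0(dz)$. Let $\chi_z$ be the integral of $\omega_z$ over those times in the stage at which $z$ is not very good. Then $\mathbb E_0\chi\le\nu^4$.

By Lemma 6, on $[0,h_*]$,
$$\omega_z'\le2S_0\omega_z/r+N^C\omega_z\mathbf 1\{z\text{ is not good}\}.$$
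So $\omega_z\le2+N^C\chi_z$, and the codes with $\chi_z>\nu^2$ have posterior mass at most $\nu$ throughout $[0,h_*]$.

Now let $\chi_z\le\nu^2$, and suppose $z$ is not good at time $u$. By Lemma 5(a), it fails to be very good on an interval of length $N^{-C}$ containing $u$, on which $\omega_z$ changes by at most a factor 2. This forces $\omega_z(u)<\nu$. Thus $z$ is good whenever $\omega_z\ge\nu$, and
$$\max\{\omega_z(u'),\nu\}\le2\max\{\omega_z(u),\nu\}\qquad(0\le u\le u'\le h_*).\tag{7}$$
In particular $\omega_z\le2$.

Fix $h\le h_*$. Let $\mathcal G$ consist of the smooth codes with $\chi_z\le\nu^2$ and $\omega_z(h/2)>2\nu$. By (7), they are good on $[0,h/2]$, and their complement has posterior mass $O(\nu)$ on $[h/2,h]$.

Call $z\in\mathcal G$ a *survivor* if $\omega_z(h)\ge\frac12$. Survivors are good on $[0,h]$ and satisfy $\frac14\le\omega_z\le2$ there. They have $\mathbb P_0$-mass at least $\frac15$, because $\mathbb E_0[\omega(h)\mathbf 1_{\mathcal G}]=1-O(\nu)$.

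*Step 3: the codes in $\mathcal G$ move together.* Fix a survivor $z_*$. While a code has been good since time 0, Grönwall's inequality gives $|y-\Phi_z|\le h\sqrt\Lambda/r\le r^2$. Together with (6), this shows that for $z\in\mathcal G$,
$$2(\Phi_z-\Phi_{z_*})'-(b_z^0-b_{z_*}^0)=O(r^2)\qquad\text{on }[0,h/2].$$
The left side is almost polynomial, so the bound extends to $[0,h]$. Integrate it, and use that $z_*$ is good throughout. For $z\in\mathcal G$ and $u\le h$, we get
$$|y-\Phi_z|=O(r^2),\qquad s_z(y)=b_z^0+g(u)+O(r^2),\tag{8}$$
where $g$ does not depend on $z$.

The covariance of $b_Z^0$ has operator norm at most $S_0$. So if $\varphi$ is supported on $\mathcal G$ and $\mathbb E_0\varphi=O(\nu)$, then (8) gives
$$|\mathbb E_0[\varphi_Z\,s_Z(y)]|\le O(\sqrt{S_0})\,\|\varphi\|_2+\text{negligible}.\tag{9}$$

*Step 4: the induction.* Fix a constant $m_0$ with $r^{3m_0}\le\nu$. Put $\lambda=r^{1/(2m_0)}$ and $I_j=[(1-\frac12\lambda^j)h,h]$. We claim that for $j\le m_0$, the function $s(y)$ is within
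$$O(r^{3j}\sqrt{S_0})+\text{negligible}$$
of a polynomial of bounded degree on $I_j$. Since $I_{m_0}\supseteq[(1-r)h,h]$, this proves the proposition.

For $j=0$, use the almost polynomial function $\mathbb E_0[s_Z(\Phi_Z)\mid\mathcal G]$, with (8) and (9).

Suppose the error on $I_j$ is $E=O(\sqrt{S_0})$. Since $y'=\frac12s(y)$, integration gives a polynomial $P$ such that $e=y-P$ satisfies $e(h)=0$ and $|e'|\le E$ on $I_j$. Then $|e|\le hE=O(r^3)$, so (P) applies to every $z\in\mathcal G$. By (8) and Lemma 4,
$$\log p_z(y)-\log p_z(P)=g\cdot e+b_z^0\cdot e+O(hE).$$
Hence there are polynomials $F_z$ of bounded degree and a function $\kappa$, independent of $z$, such that
$$|\log\omega_z-F_z-\kappa|\le\epsilon_z\ \text{ on }I_j,\qquad\epsilon_z:=\int_{I_j}|b_z^0\cdot e'|\,du+O(hE)+\text{negligible}.$$
Minkowski's inequality gives
$$\|\epsilon\|_2\le O(\sqrt{S_0}\,hE)+\text{negligible}=O(r^3).\tag{10}$$
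Some survivor therefore has $\epsilon_z\le1$. Subtract its polynomial from every $F_z$ and add it to $\kappa$. Then $|\kappa|\le3$ on $I_j$.

*Step 5: polynomial weights.* Let $\mathcal A$ consist of the $z\in\mathcal G$ with $\epsilon_z\le1$ and with $\omega_z>2\nu$ at the midpoint of $I_j$. For such $z$, (7) gives $\nu\le\omega_z\le2$ on the first half of $I_j$. So $F_z=O(\log N)$ there. Since its degree is bounded, $F_z$ oscillates by $O(\lambda\log N)$ on $I_{j+1}$. Define
$$\hat\omega_z=\frac{\mathbf 1_{\mathcal A}(z)e^{F_z}}{\mathbb E_0[\mathbf 1_{\mathcal A}e^{F}]},\qquad\tilde s=\mathbb E_0[\hat\omega_Z\,s_Z(P)].$$
The oscillation is at most a fixed negative power of $N$. Truncating the series of $e^x$ and $1/(1+x)$ therefore approximates $\hat\omega_z$ on $I_{j+1}$, to relative error $\nu$, by a polynomial of bounded degree. By (P), $\tilde s$ is almost polynomial on $I_{j+1}$.

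On $I_{j+1}$, every $z\in\mathcal G$ satisfies
$$|\omega_z-\mathbf 1_{\mathcal A}e^{F_z+\kappa}|=O(\epsilon_z+\nu).$$
On $\mathcal A$, this follows from $\epsilon_z\le1$ and $\omega_z\le2$. Off $\mathcal A$, either $\epsilon_z>1$, or $\omega_z\le4\nu$ by (7). Normalizing gives $\|(\omega-\hat\omega)\mathbf 1_{\mathcal G}\|_2=O(\|\epsilon\|_2+\nu)$. Now (9), (10) and $|s_z(y)-s_z(P)|\le hE$ yield
$$|s(y)-\tilde s|\le O(S_0hE)+\text{negligible}\le O(r^3E)+\text{negligible}.$$
This completes the induction. □

## E PROOF OF THE TOTAL-VARIATION GUARANTEE

We analyze one stage, started from $p(2,\cdot)$. Call $(\xi_1,\dots,\xi_m,U)$ the *seed*. Let $S^\star$ and $h^\star$ be (2) and (3) computed with the exact score.

### E.1 THE PROBE

**Lemma 7.** *Let $X_t$ be independent of the seed. For $k_0$ large, with probability at least $1-\zeta$, we have $S\le N^2$ and $S/2\le S^\star\le3S/r^2$ at $(t,X_t)$. Consequently,*
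$$\min\{t-1,\;r^6/(3S)\}\le h^\star\le r^3/S.\tag{11}$$

*Proof.* The difference quotient in (2) is $K\xi_i+O(N^C\zeta)$. In the sum, write $s=s_Z-b_Z$. By Lemma 1 and Taylor's formula, the contribution of $s_Z$ is $K_Z\xi_i$, with mean-square error $O(r^{2k_0-2}N^3)$. By Lemma 2, the contribution of $b_Z$ is $\prec\sqrt\Lambda/r$, and $(\bar K-K_Z)\xi_i\prec\sqrt\Lambda$.

Except with probability $\zeta/2$, each norm in (2) thus differs from $|B\xi_i|$ by at most $\sqrt\Lambda/(2r^2)$. We have $|B\xi_i|\prec|B|$. By the Paley–Zygmund inequality, $\max_i|B\xi_i|\ge|B|/2$ except with probability $(13/16)^m$. Finally, $S\prec\Lambda\le N$. □

### E.2 THE IDEAL CHAIN

The *ideal chain* follows the exact flow for time $h^\star(t,x)$, adds $\zeta\xi$, and repeats. To stop it at a grid time $t_*$, shorten the block that would cross $t_*$. Its block times depend on its state, so its marginals require an argument.

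**Lemma 8.** *The ideal chain stopped at $t_*$ can be coupled with an exact trajectory $y$, independent of the seed, as follows. Except with probability $N^C\zeta$, it ends at $y(t_*)$, and its block times are those obtained by applying the step rule along $y$.*

*Proof.* Draw $y$, and let $2=t_0>\dots>t_l=t_*$ be the times selected along it. Let $\Psi_j$ be the flow from $t_j$ to $t_{j+1}$. Build a path backwards by
$$x_l=y(t_*),\qquad x_j=\Psi_j^{-1}(x_{j+1}-\zeta\xi^{(j)}),$$
with fresh Gaussians. Since $l\le N^3$, Lemma 5(c) gives $|x_j-y(t_j)|\le N^5\zeta$ with overwhelming probability.

When all $|\xi_i|\le N$, the function $N^3r^4/S^\star(t,\cdot)$ is $N^C$-Lipschitz on $|x|\le2N$. The offset $U$ is uniform and independent of $y$ and the $\xi_i$. So, except with probability $N^C\zeta$, the step rule is constant on the ball of radius $N^5\zeta$ about $y(t)$, at every grid time. The backward path then obeys the step rule of the ideal chain.

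Let $\varphi$ be the $\mathcal N(0,\zeta^2I)$ density. Given the seed, the densities of such a path under the ideal chain and under the backward construction are, respectively,
$$p(2,x_0)\prod_j\varphi(x_{j+1}-\Psi_jx_j)\quad\text{and}\quad p(t_*,x_l)\prod_j\varphi(x_{j+1}-\Psi_jx_j)\det\nabla\Psi_j(x_j).$$
Since $\det\nabla\Psi_j(x_j)=p(t_j,x_j)/p(t_{j+1},\Psi_jx_j)$, their ratio is
$$\prod_j\frac{p(t_{j+1},\Psi_jx_j)}{p(t_{j+1},x_{j+1})}\ge1-N^C\zeta,$$
by Lemma 5(a). This holds on a set of backward probability at least $1-N^C\zeta$. The two joint laws of path and seed are therefore within $N^C\zeta$ in total variation. □

### E.3 ONE BLOCK

**Lemma 9.** *Start one sampler block and one ideal block from $(t,X_t)$, with $X_t$ independent of their common seed. The expected total variation between their transition kernels, given $X_t$ and the seed, is at most $N^C\zeta$.*

*Proof.* Call a query *accurate* if $|\hat s-s|\le\zeta^2$ there. By (1), a query at $(v,X_v)$ is inaccurate with probability at most $\zeta$. Also, $\mathrm{TV}(\mathcal L(X_{v+\zeta^2}),\mathcal L(X_v))\le\zeta\sqrt d$.

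*The step length.* By these two facts, all queries in (2) are accurate except with probability $N^C\zeta$. Then $|\widehat S-S^\star|=O(\zeta)$. The random offset gives $h=h^\star$ except with probability $N^C\zeta$.

*The integration.* Let $y$ be the exact trajectory from $(t,X_t)$, with initial rate $S_0$. Work on the events of Proposition 1 and Lemmas 6 and 7, and suppose all $|\xi_i'|\le N$. Put $e_i=\max_{l\le i}|\hat y_l-y(t-u_l)|$. Since $u_n\le\zeta^2$, we have $e_n\le N^C\zeta^2$.

Within distance $N^{-C}$ of the trajectory, $s$ is $4S_0$-Lipschitz, by Lemmas 5 and 6. The symmetric average defining $v_l$ cancels the first-order effect of $\pm\zeta\xi_l'$. So, while $e_l\le N^{-C}$ and the queries are accurate,
$$|v_l-s(t-u_l,y(t-u_l))|\le4S_0e_l+N^C\zeta^2 .$$
The interval $[u_{i-n},u_{i+1}]$ lies in $[(1-r)u_{i+1},u_{i+1}]$, where Proposition 1 applies. Its node spacings agree within a factor 2, so interpolation amplifies errors on it by $O(1)$. Hence
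$$e_{i+1}\le e_i+O(u_{i+1}-u_i)\,(S_0e_i+N^C\zeta^2).$$
Since $S_0h\le r^3$, we get $e_i\le N^C\zeta^2$ up to the first inaccurate query.

*The queries.* Suppose $e_l\le N^C\zeta^2$. Given the past, each of $\hat y_l\pm\zeta\xi_l'$ is within $N^C\zeta$ in total variation of $y(t-u_l)+\zeta\xi_l'$. For each fixed value of $h$, the latter has the law of $X_{t-u_l+\zeta^2}$. A union bound over $l$ and the $N^3$ possible values of $h$ shows that all queries are accurate, except with probability $N^C\zeta$.

The two blocks finally output Gaussians of covariance $\zeta^2I$ whose means differ by at most $N^C\zeta^2$. These are within $N^C\zeta$ in total variation. □

### E.4 PROOF OF THEOREM 1

*Accuracy.* Couple the sampler with the ideal chain, block by block. If the ideal chain starts a block at a grid time $t$, its position is that of the chain stopped at $t$. By Lemmas 8 and 9, the chains first separate at that block with probability at most $N^C\zeta$. Sum over the $N^3$ grid times, apply Lemma 8 with $t_*=1$, and sum over the $L$ stages.

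By convexity of relative entropy and Pinsker's inequality, the initialization costs at most $\sqrt{R/(4T)}\le\zeta$. The total error is $N^C\zeta$, which is at most $N^{-6}$ when $A$ is large.

*Number of blocks.* Every run makes at most $N^5$ queries, so events of probability $N^C\zeta$ add at most 1 to the expectation. By Lemma 8, it suffices to count the blocks selected along an exact trajectory, on the event that Lemma 6 holds and Lemma 7 holds at every grid time.

Let $S_j$ be the rate at the start of block $j$. Then $1\le S_j\le N^2$ and $S_{j+1}\le2S_j$. Apart from the last block, there are two cases.

- If $S_{j+1}\ge S_j/2$, then Lemma 6 forces $S\ge S_j/4$ throughout the block. By (11), the block contributes at least $r^6/12$ to $\int_1^2S\,dt$.
- Otherwise $S$ is at least halved. The number of these blocks exceeds the number of the first kind by at most $2\log_2N$.

By Lemma 3, $\mathbb E\int_1^2S\,dt=O(\sqrt\Lambda/r)$. So a stage has $O(r^{-7}\sqrt\Lambda)$ blocks in expectation. Each block makes $O(r^{-1}\log N)$ queries, and $L=O(\log N)$. The total is
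$$O(r^{-8}\sqrt\Lambda\log^2N)\le r^{-10}\sqrt\Lambda=\sqrt\Lambda\,N^\alpha.\qquad\square$$

## F PROOFS OF THE CONSEQUENCES

*Proof of Proposition 2.* (a) Use $p_z/p\le1/\pi_z$.

(b) By data processing, we may take $Y=0$. Partition the range of $g$ into at most $\mathcal N$ cells of diameter at most $2\sqrt\delta$. Let $w$ and $\bar V$ be the probability and the mean of the cell containing $V$, and write $X_\delta=V+\sqrt\delta G$. Restrict the mixture $p$ to this cell and apply Jensen's inequality. This gives
$$\ell_Z(\delta,X_\delta)\le\log(1/w)+G\cdot(V-\bar V)/\sqrt\delta+2 .$$
Hence $\mathbb Ee^{\ell_Z/2}\le e^{3/2}\,\mathbb Ew^{-1/2}\le e^{3/2}\sqrt{\mathcal N}$. □

*Proof of Corollary 1.* We use the parameterized main theorem of Xun & Price (2026) and its hard family, with a constant smoothing scale $\gamma$. For large $d'$ and any $\epsilon\in(0,1]$, they construct targets $\mu*\mathcal N(0,\gamma^2I)$, with $\mu$ supported on $e^{O(d')}$ points of $[-1,1]^{d'}$. The score estimates have $L^2$ error at most $\epsilon/\sigma$ at each added noise variance $\sigma^2$. Put $H=\log(d'/\epsilon)+O(1)$. Every algorithm making at most $cd'/(\sqrt{d'H}+H)$ queries has total-variation error at least $0.9$ on some such input.

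Take $d'=\lfloor c\Lambda\rfloor$, $\epsilon=N^{-C_0-2}$ and $\delta=\gamma^2(1+N^{-2})$. Let $Z=V\sim\mu$, padded with zeros to dimension $d$. The score of the added coordinates is known exactly. Then (1) holds. For small $c$, we also have $\Gamma R\le N$, and $J_\Gamma+1\le\Lambda$ by Proposition 2(a).

The laws at times $\delta$ and $\gamma^2$ are within $N^{-1/2}$ in total variation. Stopping a sampler at ten times its worst-case expected number of queries adds at most $1/10$ to its error. The cited lower bound, with $H=O(\log N)$, now gives the claim. □
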